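# Error bounds for empirical dual optimisation in optimal stopping: a short proof and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Belomestny, Hübner and Krätschmer (Finance Stoch. 26, 2022) state two error bounds for a variance-penalised dual Monte Carlo method for optimal stopping under model uncertainty. They assume uniformly bounded dual variables and measure complexity by $L^1$ covering numbers. We show by an example that both bounds are false as printed, that is, for the empirical minimiser over the whole parameter set. We then prove them for the minimiser over a covering net, which is the estimator analysed in the original proof, and for the unrestricted minimiser with bracketing numbers in place of covering numbers. One elementary exponential inequality gives all these statements. The first bound keeps its numerical constants. The second assumes a zero-variance optimum which also minimises the mean. It holds with a constant depending on the uniform bound and the penalty weight, and it needs neither the identifiability condition, nor the restriction on the sample size, nor the original remainder of order $n^{-1/2}$.

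**Keywords** Optimal stopping · Model uncertainty · Empirical dual optimisation · Variance penalisation · Covering numbers · Bracketing

**Mathematics Subject Classification (2020)** 60G40 · 60E15 · 65C05 · 91G60

## 1 Introduction

This paper concerns Monte Carlo upper bounds for the robust stopping value

$$V_0=\sup_{\tau\in\mathcal T}\ \sup_{Q\ll P}\big(E_Q[Y_\tau]-E[\Phi(dQ/dP)]\big),\tag{1.1}$$

where $Y$ is a reward process, $\mathcal T$ the set of stopping times and $\Phi$ a convex penalty. Belomestny and Krätschmer [5] extended the martingale duality of Rogers [12] and Haugh and Kogan [9] to (1.1). Each pair $\theta$ consisting of a real number and a martingale yields a random variable $Z(\theta)$ whose mean dominates $V_0$. Building on Belomestny [2], Belomestny, Hübner and Krätschmer [3] choose $\theta$ by minimising the sample mean of $Z(\theta)$ plus a multiple of its sample variance. Their main results are a general error bound [3, Theorem 3.1] and a faster one for families containing a zero-variance optimum [3, Theorem 3.3].

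Our aim is a simpler proof of these results. Their printed form cannot be proved, because it is false. The statements refer to the minimiser over the whole parameter set, whereas the argument in [3, Sect. 6] controls the minimiser over a finite net. In Proposition 3.5, all the hypotheses hold and every unrestricted minimiser is inconsistent. We therefore prove two corrected versions. The first keeps the hypotheses and the covering numbers and uses the net minimiser. The second keeps the unrestricted minimiser and uses bracketing numbers.

The proof in [3] separates the mean from the variance and the selected parameter from its competitor. This leads to eight tail estimates, obtained from the Hoeffding, Bernstein and bounded differences inequalities and a Bernstein inequality for U-statistics. We keep the criterion in one piece and estimate only the probability that a bad parameter beats a good one on the sample. A single tail estimate then suffices, and we derive it from Jensen's inequality and $e^u\le 1+u+u^2$ for $|u|\le1$. The two rates correspond to two bounds on one second moment. For the fast rate, the variance penalty itself supplies this bound, so no identifiability argument is needed.

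The tools are classical. Averaging a U-statistic over pairings is due to Hoeffding [10, Sect. 5], and Clémençon et al. [7] use it for empirical minimisation. Bounding a second moment by the excess risk is the Bernstein condition of Bartlett and Mendelson [1]. For bracketing, see van der Vaart and Wellner [13, Sect. 2.4], and for minimisation over an $L^1$ net, see Benedek and Itai [6].

Apart from [3], the closest work is Belomestny et al. [4, Theorem 2.3]. It gives the fast rate for minimising the sample variance over a net, in a bounded class of functions with equal means which contains a constant. The benefit of a zero-variance optimum under a standard deviation penalty appears in Maurer and Pontil [11] and in [2]. Our counterexample adapts the sequences of independent events familiar from empirical process theory; see Dudley [8].

Section 2 fixes the notation and Sect. 3 states the results. The error bounds are proved in Sect. 4, and the counterexample is constructed in Sect. 5.

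## 2 Setup

We work in the setting of [3]. The filtration of $(\Omega,\mathcal F,(\mathcal F_t)_{0\le t\le T},P)$ is right-continuous, $\mathcal F_0$ is complete and trivial, and for $t>0$, the $\sigma$-field $\mathcal F_t$ is atomless with separable $L^1$-space. The reward $Y$ is nonnegative, adapted and right-continuous. The function $\Phi:[0,\infty)\to[0,\infty]$ is convex, lower semicontinuous, superlinear and finite near $1$, and has infimum $0$. Put $\Phi^*(y)=\sup_{u\ge0}(uy-\Phi(u))$. In (1.1), only measures with finite penalty are considered.

Let $K\subseteq\mathbb R$ be compact, and let $M(\psi)$, $\psi\in\Psi$, be right-continuous martingales starting at $0$, indexed by a metric space $\Psi$. For $\theta=(x,\psi)\in\Theta:=K\times\Psi$, set

$$Z(\theta)=\sup_{t\in[0,T]}\big(\Phi^*(x+Y_t)-x-M_t(\psi)\big).$$

**Standing assumption.** With probability $1$, we have $|Z(\theta)|\le b<\infty$ for all $\theta\in\Theta$. We remove the exceptional null set from $\Omega$.

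Every probability density $D$ satisfies $D(x+Y_\tau)-\Phi(D)\le\Phi^*(x+Y_\tau)$. Taking expectations and using $E[M_\tau(\psi)]=0$ gives weak duality,

$$E[Z(\theta)]\ge V_0\qquad\text{for }\theta\in\Theta.\tag{2.1}$$

## 3 Error bounds for dual empirical minimisation

Fix $\lambda>0$ and $n\ge2$, so that the sample variance is defined. Let $\omega_1,\omega_2,\dots$ be the coordinates of $(\Omega^{\mathbb N},\mathcal F^{\mathbb N},P^{\mathbb N})$, and put $Z^{(i)}(\theta)=Z(\theta)(\omega_i)$. The criterion and its empirical version are

$$\mathcal Q_\lambda(\theta)=E[Z(\theta)]+\lambda\operatorname{Var}[Z(\theta)],$$

$$\mathcal Q_{n,\lambda}(\theta)=\frac1n\sum_{i=1}^nZ^{(i)}(\theta)+\frac{\lambda}{n(n-1)}\sum_{1\le i<j\le n}\big(Z^{(i)}(\theta)-Z^{(j)}(\theta)\big)^2.$$

As in [3], we assume that $\mathcal Q_\lambda$ has a minimiser $\theta^*$ in $\Theta$. The error of a parameter is

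$$\mathcal E(\theta)=\mathcal Q_\lambda(\theta)-\mathcal Q_\lambda(\theta^*).$$

Evaluating this function at an estimator amounts to taking the mean and the variance on a fresh path, conditionally on the sample.

Let $\mathcal N(\varepsilon)$ be the least number of open $\varepsilon$-balls covering $\Theta$ for the semimetric $d(\theta,\theta')=E[|Z(\theta)-Z(\theta')|]$. An *$\varepsilon$-bracket* is a pair of random variables $-b\le l\le u\le b$ with $E[u-l]\le\varepsilon$. It contains $\theta$ if $l\le Z(\theta)\le u$ on $\Omega$. Let $\mathcal N_{[\,]}(\varepsilon)$ be the least number of $\varepsilon$-brackets covering $\Theta$. Define

$$\gamma_n=\inf\{\varepsilon>0:\log\mathcal N(\varepsilon)\le n\varepsilon\},\qquad \gamma_n^{[\,]}=\inf\{\varepsilon>0:\log\mathcal N_{[\,]}(\varepsilon)\le n\varepsilon\}.$$

Thus $\gamma_n$ is the quantity $\gamma(K\times\Psi,n)$ of [3]. Given $\eta>0$, we treat two cases.

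**(N)** A deterministic set $G\subseteq\Theta$ has at most $e^{n\eta}$ points, and every $\theta\in\Theta$ is within $d$-distance $\eta$ of $G$. The estimator $\hat\theta_n$ is a measurable minimiser of $\mathcal Q_{n,\lambda}$ over $G$. We put $\gamma=\gamma_n$.

**(B)** The set $\Theta$ is covered by at most $e^{n\eta}$ $\eta$-brackets. The estimator $\hat\theta_n$ is a measurable minimiser of $\mathcal Q_{n,\lambda}$ over $\Theta$. We put $\gamma=\gamma_n^{[\,]}$.

For $\delta\in(0,1)$, the bounds of [3] are expressed through

$$R_0=b(1+8\lambda b)\Big(\sqrt{\tfrac{\log(8/\delta)}n}+\sqrt\gamma\Big)+(1+4\lambda b)\gamma,\qquad R_1=\gamma+\frac{\log(8/\delta)}n.$$

We also use the abbreviations

$$L=1+4\lambda b,\qquad B=2b(1+\lambda b),\qquad \kappa=2B+\frac1\lambda,\qquad r=\eta+\frac{\log(1/\delta)}n.$$

**Theorem 3.1** *Let $\delta\in(0,1)$ and $|Z|\le b$. In each of the cases (N) and (B),*

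$$P^{\mathbb N}\big[\mathcal E(\hat\theta_n)\le L\eta+B\sqrt{12r}\,\big]\ge1-\delta.$$

*In particular, if $\eta\le4\gamma/3$, then $P^{\mathbb N}[\mathcal E(\hat\theta_n)\le8R_0]\ge1-\delta$.*

**Remark 3.2** Covering and bracketing numbers are nonincreasing, so the required net or brackets exist for every $\eta>\gamma$. Hence $\eta\le4\gamma/3$ can always be arranged if $\gamma>0$. If $\gamma=0$, a single ball or bracket of arbitrarily small size covers $\Theta$. Then $d\equiv0$ and $\mathcal E\equiv0$, and there is nothing to prove.

For the fast rate, we assume that

$$E[Z(\theta)]\ge\mathcal Q_\lambda(\theta^*)\qquad\text{for all }\theta\in\Theta.\tag{3.1}$$

Equivalently, $Z(\theta^*)$ has zero variance and minimal mean.

**Theorem 3.3** *Let $\delta\in(0,1)$ and $|Z|\le b$, and assume (3.1). In each of the cases (N) and (B),*

$$P^{\mathbb N}\big[\mathcal E(\hat\theta_n)\le4L\eta+36\kappa r\big]\ge1-\delta.$$

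*In particular, if $\eta\le aR_1$ for some $a>0$, then $P^{\mathbb N}[\mathcal E(\hat\theta_n)\le c_1R_1]\ge1-\delta$ with $c_1=4aL+36(a+1)\kappa$.*

**Remark 3.4** Theorem 3.3 of [3] concerns families with $\mathcal Q_\lambda(\theta^*)=V_0$ and imposes the following conditions:

- (C1) $\operatorname{Var}[Z(\theta^*)]=0$.
- (C2) $\inf\{E[Z(\theta)]:d(\theta,\theta^*)\ge\varepsilon\}>E[Z(\theta^*)]$ for every $\varepsilon>0$.
- (C3) For some $\bar C>0$, we have $E[Z(\theta)-Z(\theta^*)]\ge\bar C\,d(\theta,\theta^*)$ on a $d$-neighbourhood of $\theta^*$.

For $n$ above a threshold, it asserts the bound $c_1R_1+c_2R_2$, where

$$R_2=\sqrt{b\Big(\gamma+\frac{C_{\lambda,b}\log(8/\delta)}n+1\Big)\frac{\log(8/\delta)}n},\qquad C_{\lambda,b}=64b^3\lambda^2+2\lambda.$$

Our hypothesis (3.1) follows from (C1) and (C2). By (2.1), it also follows from $\mathcal Q_\lambda(\theta^*)=V_0$ alone. The net in [3, Sect. 6.5] has radius $\eta=\gamma+C_{\lambda,b}\log(8/\delta)/n$, which is covered by $a=\max(1,C_{\lambda,b})$. For that net, we thus obtain the asserted bound with $c_2=0$ and for all $n\ge2$.

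The constants are called universal in [3], but those produced in [3, Sect. 6.5] depend on $b$, on $\lambda$ and on the supremum $S$ of $\operatorname{Var}[Z(\theta)]/E[Z(\theta)-Z(\theta^*)]$ over parameters with positive denominator. Ours depend only on $b$ and $\lambda$. Under (C1) and (C2), our proof also allows $S$ in place of $1/\lambda$ in $\kappa$. Remark 5.1 shows that absolute constants are impossible.

The next result shows that covering numbers do not control the unrestricted minimiser.

**Proposition 3.5** *There is a model as in Sect. 2, with $\Psi$ countable and compact, $b=5$ and $\gamma_n=O(n^{-1/2})$, such that for every $\lambda>0$:*

1) *$\mathcal Q_\lambda(\theta^*)=V_0$, and (C1)–(C3) hold.*

2) *For every $n\ge2$, almost surely, $\mathcal Q_{n,\lambda}$ attains its minimum over $\Theta$ and every minimiser $\theta$ satisfies $\mathcal E(\theta)\ge1$. A minimiser can be chosen measurably.*

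With $\gamma=\gamma_n$, the terms $R_0,R_1,R_2$ tend to $0$ in this model. Hence Theorems 3.1 and 3.3 and Corollary 3.2 of [3] fail as printed, whichever minimiser is selected.

**Remark 3.6** The gap is the inequality $\mathcal Q_\lambda(x_n,\psi_n)\le\mathcal Q_\lambda(x_{n,\eta},\psi_{n,\eta})$ between the unrestricted minimiser and the net minimiser. It is used after (6.12) in [3], and implicitly in Sect. 6.5 there. This comparison holds for $\mathcal Q_{n,\lambda}$, but need not hold for $\mathcal Q_\lambda$. Our example lies outside the diffusion setting of [3, Sect. 4], and we make no claim about the theorems in that section.

## 4 Proof of the main results

### 4.1 Preparations

A *kernel* is a bounded measurable function $g$ on $\Omega^2$. We write $E[g]$ for its integral under $P\otimes P$ and set

$$U_n(g)=\frac1{n(n-1)}\sum_{i\ne j}g(\omega_i,\omega_j),$$

where $i,j$ range over $\{1,\dots,n\}$. We need only the following tail estimate, a Bernstein-type bound which is proved in Sect. 4.4.

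**Lemma 4.1** *If $|g|\le B$, $\mu:=E[g]>0$ and $v\ge\max(E[g^2],B\mu)$, then*

$$P^{\mathbb N}[U_n(g)\le0]\le\exp\Big(-\frac{n\mu^2}{12v}\Big).$$

Define

$$h(z,z')=\frac{z+z'}2+\frac\lambda2(z-z')^2,\qquad H_\theta(\omega,\omega')=h\big(Z(\theta)(\omega),Z(\theta)(\omega')\big).$$

Then $E[H_\theta]=\mathcal Q_\lambda(\theta)$ and $U_n(H_\theta)=\mathcal Q_{n,\lambda}(\theta)$. On $[-b,b]^2$, the function $h$ takes values in $[-b,b+2\lambda b^2]$, an interval of length $B$. Both its partial derivatives are bounded there in absolute value by $L/2$.

We cover the set over which $\hat\theta_n$ minimises by nonempty sets $\Theta_1,\dots,\Theta_N$ with $N\le e^{n\eta}$, and choose kernels $g_j$ with $|g_j|\le B$, such that:

- **(a)** If $\hat\theta_n\in\Theta_j$, then $U_n(g_j)\le0$.
- **(b)** For each $\theta\in\Theta_j$, we have $g_j=H_\theta-H_{\theta^*}+\Delta$ with $|\Delta|\le B$ and $E[|\Delta|]\le L\eta$.

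In case (N), write $G=\{\theta_1,\dots,\theta_N\}$ and pick $\theta^\circ\in G$ with $d(\theta^\circ,\theta^*)\le\eta$. Take $\Theta_j=\{\theta_j\}$ and $g_j=H_{\theta_j}-H_{\theta^\circ}$. Minimality of $\hat\theta_n$ gives (a). The bounds on $h$ give (b) for $\Delta=H_{\theta^*}-H_{\theta^\circ}$.

In case (B), let $\Theta_j$ consist of the parameters in the $j$th bracket $(l_j,u_j)$, omitting empty brackets. Let $H_j^-(\omega,\omega')$ be the minimum of $h$ over $[l_j(\omega),u_j(\omega)]\times[l_j(\omega'),u_j(\omega')]$. It is continuous in the four endpoints and hence measurable. Take $g_j=H_j^--H_{\theta^*}$. For $\theta\in\Theta_j$,

$$0\le (H_\theta-H_j^-)(\omega,\omega')\le\frac L2\big((u_j-l_j)(\omega)+(u_j-l_j)(\omega')\big).$$

The left inequality and minimality of $\hat\theta_n$ give (a). The right inequality and the range of $h$ give (b) for $\Delta=H_j^--H_\theta$.

From here on, the two cases are treated together. Put $\mu_j=E[g_j]$. By (b),

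$$\mathcal E(\theta)\le\mu_j+L\eta\qquad\text{for }\theta\in\Theta_j.\tag{4.1}$$

Combining this with (a) yields, for $t>0$,

$$P^{\mathbb N}[\mathcal E(\hat\theta_n)>L\eta+t]\le\sum_{j:\,\mu_j>t}P^{\mathbb N}[U_n(g_j)\le0].\tag{4.2}$$

Since $Ne^{-nr}\le\delta$, it suffices to choose $t$ such that each summand is at most $e^{-nr}$.

### 4.2 Proof of Theorem 3.1

Take $t=B\sqrt{12r}$. By Lemma 4.1 with $v=B^2$, each summand in (4.2) is at most $e^{-nr}$. This proves the first claim. If $\eta\le4\gamma/3$, then $12r\le16R_1$, and so

$$L\eta+B\sqrt{12r}\le\tfrac43L\gamma+8b(1+\lambda b)\sqrt{R_1}\le8R_0.\qquad\square$$

### 4.3 Proof of Theorem 3.3

Put $c=\mathcal Q_\lambda(\theta^*)$. By (3.1) with $\theta=\theta^*$, we have $Z(\theta^*)=c$ and hence $H_{\theta^*}=c$ almost surely. Fix $\theta$, and let $m=E[Z(\theta)]-c$ and $\sigma^2=\operatorname{Var}[Z(\theta)]$. Then $\mathcal E(\theta)=m+\lambda\sigma^2$, and $0\le m\le2b$ by (3.1) and boundedness. With independent copies $Z,Z'$ of $Z(\theta)$,

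$$H_\theta-c=\Big(\frac{Z+Z'}2-c\Big)+\frac\lambda2(Z-Z')^2.$$

The first term has second moment $m^2+\sigma^2/2$. The second lies in $[0,2\lambda b^2]$ and has mean $\lambda\sigma^2$. Therefore

$$E[(H_\theta-H_{\theta^*})^2]\le2m^2+\sigma^2+4\lambda^2b^2\sigma^2\le\Big(4b+\frac1\lambda+4\lambda b^2\Big)\mathcal E(\theta)=\kappa\,\mathcal E(\theta).\tag{4.3}$$

Take $t=3L\eta+36\kappa r$, let $\mu_j>t$ and pick $\theta\in\Theta_j$. From (b), (4.3), (4.1) and $2B\le\kappa$, we get

$$E[g_j^2]\le2\kappa\,\mathcal E(\theta)+2BL\eta\le\kappa(2\mu_j+3L\eta)\le3\kappa\mu_j.$$

Lemma 4.1 with $v=3\kappa\mu_j\ge B\mu_j$ bounds the $j$th summand in (4.2) by $\exp(-n\mu_j/(36\kappa))\le e^{-nr}$. This proves the first claim. The second follows because $\eta\le aR_1$ implies $r\le(a+1)R_1$. $\square$

### 4.4 Proof of Lemma 4.1

We use the averaging argument of Hoeffding [10]. Let $k=\lfloor n/2\rfloor$, so that $k\ge n/3$. For a permutation $\pi$ of $\{1,\dots,n\}$, the sum

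$$S_\pi=\sum_{i=1}^kg(\omega_{\pi(2i-1)},\omega_{\pi(2i)})$$

has i.i.d. terms. The average of $S_\pi$ over all $\pi$ equals $kU_n(g)$, since all ordered pairs occur equally often.

Put $s=\mu/(2v)$, so that $|sg|\le1/2$. Markov's inequality, Jensen's inequality for the average over $\pi$, and $e^u\le1+u+u^2$ for $|u|\le1$ give in turn

$$P^{\mathbb N}[U_n(g)\le0]\le E\big[e^{-skU_n(g)}\big]\le\big(E[e^{-sg}]\big)^k\le(1-s\mu+s^2v)^k.$$

The last expression equals $(1-\mu^2/(4v))^k$ and is at most $\exp(-n\mu^2/(12v))$. $\square$

## 5 Proof of Proposition 3.5

*The model.* Let $\Psi=\{0\}\cup\{1/\log k:k=8,9,\dots\}$, a compact subset of $[0,1/2]$. Take independent events $A_\psi$ with $P[A_\psi]=\psi$ and $A_0=\emptyset$, and a Brownian motion independent of them. Let $(\mathcal F_t)$ be the augmented Brownian filtration, with the events $A_\psi$ added at time $T$. It meets the requirements of Sect. 2.

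Let $\Phi=0$ on $[0,2]$ and $\Phi=\infty$ elsewhere. This gives average value at risk at level $1/2$, and $\Phi^*(y)=2y^+$. Set

$$Y_t=1_{\{t=T\}},\qquad M_t(\psi)=4(1_{A_\psi}-\psi)1_{\{t=T\}},\qquad K=[-1,1].$$

Then $V_0=1$, each $M(\psi)$ is a bounded martingale, and $K$ is the interval recommended in [3, Remark 2.4]. Considering $t<T$ and $t=T$ separately gives

$$Z(x,\psi)=\max\big(|x|,\ 2+x-M_T(\psi)\big)\in[0,5],\qquad E[Z(x,\psi)]\ge2+x.\tag{5.1}$$

*Covering numbers.* We have $d((x,\psi),(x',\psi))\le|x-x'|$ and $d((x,\psi),(x,0))\le8\psi$. Round $x$ to a grid with error at most $\varepsilon/2$, and replace $\psi$ by $0$ whenever $\psi<\varepsilon/16$. At most $e^{16/\varepsilon}$ nonzero values of $\psi$ remain. Hence

$$\mathcal N(\varepsilon)\le(1+2/\varepsilon)(1+e^{16/\varepsilon}),$$

which implies $\gamma_n=O(n^{-1/2})$.

*Proof of 1).* For $\theta^*=(-1,0)$, we have $Z(\theta^*)=1$. So (C1) holds, and by (5.1), $\theta^*$ minimises $\mathcal Q_\lambda$ with value $V_0$. The process $\Phi^*(-1+Y_t)+1$ is constant, so $M(0)=0$ is also its Doob martingale.

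For $\theta=(x,\psi)$, (5.1) gives $(1-Z(\theta))^+\le1+x\le E[Z(\theta)-1]$. Consequently,

$$d(\theta,\theta^*)=E[Z(\theta)-1]+2E[(1-Z(\theta))^+]\le3E[Z(\theta)-Z(\theta^*)].$$

This proves (C2) and (C3).

*Proof of 2).* Fix $n$. The events $\{\omega_1,\dots,\omega_n\in A_\psi\}$, $\psi\in\Psi$, are independent, and their probabilities sum to $\sum_{k\ge8}(\log k)^{-n}=\infty$. By the second Borel–Cantelli lemma, at least one of them occurs almost surely. Let $\hat\psi$ be the largest $\psi$ for which this happens. It is measurable.

On $A_\psi$, we have $M_T(\psi)\ge2$ and thus $Z(0,\psi)=0$. Hence $\mathcal Q_{n,\lambda}(0,\hat\psi)=0$. On the other hand, (5.1) gives $\mathcal Q_{n,\lambda}(x,\psi)\ge|x|$ for all $(x,\psi)$. So $(0,\hat\psi)$ is a minimiser, and every minimiser has $x=0$. Finally,

$$\mathcal E(0,\psi)\ge E[Z(0,\psi)]-1\ge1\qquad\text{for all }\psi\in\Psi.\qquad\square$$

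**Remark 5.1** A variant shows that $c_1$ cannot be an absolute constant in case (N) or (B), even if the term $c_2R_2$ is retained. Fix $\beta>3$, keep $\Phi$, and take $Y_t=\beta1_{\{t=T\}}$ and $K=\{-\beta,0\}$. Use the zero martingale and the martingales $4\beta(1_{A_k}-1/2)1_{\{t=T\}}$, where $A_1,\dots,A_{3^n}$ are independent events of probability $1/2$ revealed at time $T$. The variables $Z(\theta)$ are then

$$\beta,\qquad2\beta,\qquad\beta+2\beta1_{A_k^c},\qquad4\beta1_{A_k^c}.$$

The first equals $V_0$, and all the others have mean $2\beta$. Distinct parameters are at $d$-distance at least $\beta$. So (C1)–(C3) hold, and every net of radius $\eta\le3$ is all of $\Theta$. Since $|\Theta|=2(3^n+1)\le e^{2n}$, we have $\gamma\le2$ in both cases. The radii considered in Remarks 3.2 and 3.4 are therefore at most $3$ for large $n$.

With probability $1-(1-2^{-n})^{3^n}\to1$, some $A_k$ contains the whole sample. In that event, every minimiser has $x=0$ and error at least $\beta$. But $\limsup_{n\to\infty}(c_1R_1+c_2R_2)\le2c_1$. With $b=4\beta$, this forces $c_1\ge b/8$.
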